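\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\sD}{\mathfrak{d}}
\newcommand{\bT}{\bm{\Theta}}
\newcommand{\ww}{\bm{w}}
\newcommand{\vv}{\bm{v}}
\newcommand{\yy}{\bm{y}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bL}{\bm{L}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bI}{\bm{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{\mathsf{tr}}}
\newcommand{\Diag}{\mathsf{Diag}}
\newcommand{\E}{\mathbb{E}}

\title{Learning Globally Optimal $k$-component Graphs\\ in Financial Markets}
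\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graphs with $k$ connected components are used to cluster financial assets. The algorithms $\mathsf{kGL}$ and $\mathsf{ktGL}$ of Cardoso, Ying, and Palomar estimate such graphs by applying the alternating direction method of multipliers to a rank-constrained Gaussian or Student-$t$ likelihood. Their convergence theorems assert that limit points are stationary when the penalty $\rho$ is large. We show that this assertion needs further hypotheses, and that every feasible partition of the assets carries a stationary point. We then prove that the unmodified algorithms converge to the \emph{global} minimizer under explicit conditions. For almost every input of $\mathsf{kGL}$, the sign of one margin decides the behavior at small penalties: either every run converges to the unique global minimizer, with square-summable error, or no run converges. For sectors of size $m$ with correlation gap $\Delta$, global convergence holds for $\rho<(m-1)\Delta$ and fails for $\rho\ge m\Delta+1/m$. For $\mathsf{ktGL}$ with any number $\nu>2$ of degrees of freedom, we prove convergence to the global minimizer under a heavy-tailed factor model with large sectors and a large sample, from initial graphs that carry no information about the sectors.
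\end{abstract}

\section{Introduction}

A graph with $k$ components describes a market at two levels: the components group the assets into sectors, and the edge weights quantify the dependence within each sector. \citet{cardoso2020} estimate such graphs by maximum likelihood under rank and degree constraints on the Laplacian matrix. They solve the resulting nonconvex problems with the alternating direction method of multipliers (ADMM), obtaining $\mathsf{kGL}$ for Gaussian data and $\mathsf{ktGL}$ for Student-$t$ data. Their main theorems state that, for all sufficiently large $\rho$, the iterates have a limit point and all limit points are stationary.

A practitioner needs to know which partition is returned, and stationarity leaves this open. This paper establishes the following results.
\begin{enumerate}
\item Every feasible partition carries a stationary point (Proposition~\ref{prop:partition}). There are feasible instances on which, for every $\rho$, the algorithms have runs without any stationary limit point (Proposition~\ref{prop:counter}). For arbitrary data we determine exactly which graphs are limits of runs (Theorem~\ref{thm:limits}).
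\item Under a margin condition, $\mathsf{kGL}$ converges from every initial point to the unique global minimizer, and only $O(\epsilon^{-2})$ iterates are $\epsilon$-far from it (Theorem~\ref{thm:kgl}). Outside a null set of inputs, the condition is also necessary for convergence at small penalties (Corollary~\ref{cor:dichotomy}).
\item The range of $\rho$ in this result is asymptotically sharp. With a robust input matrix, $\mathsf{kGL}$ recovers sectors of comparable sizes among $p$ assets from $O(\Delta^{-2}\log p)$ observations (Theorem~\ref{thm:sectors}).
\item Under a heavy-tailed factor model, $\mathsf{ktGL}$ converges to the unique global minimizer, although its loss is concave (Theorem~\ref{thm:ktgl}).
\end{enumerate}

\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean or Frobenius norm, $\ip{\cdot}{\cdot}$ for its inner product, $\bm A^\dagger$ for the pseudoinverse, and $\det^*$ for the product of the positive eigenvalues. A graph on $p$ nodes is a vector $\ww\ge\bm0$ of edge weights, with Laplacian $\sL\ww$ and degree vector $\sD\ww$ (Appendix~\ref{app:def}). We fix $k\ge2$ and a vector $\bm d$ of positive degrees, and put $M=2\max_id_i$.

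\section{Background and Related Works}

The estimation problem is
\begin{equation}\label{eq:problem}
\begin{array}{cl}
\underset{\ww\ge\bm0}{\mathsf{minimize}} & F(\ww)=f(\ww)-\log\det^*(\sL\ww),\\
\mathsf{subject~to} & \sD\ww=\bm d,\quad \mathsf{rank}(\sL\ww)=p-k,
\end{array}
\end{equation}
and we assume that it is feasible. In the Gaussian case $f(\ww)=\ip{\bS}{\sL\ww}$ for a symmetric similarity matrix $\bS$, and we set $\bS(\ww)=\bS$. In the Student-$t$ case, with observations $\bm x_1,\dots,\bm x_n$,
\[
f(\ww)=\frac{p+\nu}{n}\sum_{i=1}^n\log\Big(1+\frac{\bm x_i^\top\sL\ww\,\bm x_i}{\nu}\Big),\qquad
\bS(\ww)=\frac{p+\nu}{n}\sum_{i=1}^n\frac{\bm x_i\bm x_i^\top}{\nu+\bm x_i^\top\sL\ww\,\bm x_i}.
\]
In both cases $\nabla f(\ww)=\sL^*\bS(\ww)$, and $\bS(\cdot)$ is Lipschitz on $\{\ww\ge\bm0\}$.

\citet{cardoso2020} introduce a copy $\bT=\sL\ww$ and add the term $\eta\tr(\bm V^\top\sL\ww\bm V)$, where $\bm V\in\mathbb R^{p\times k}$ has orthonormal columns. The minimum of this term over $\bm V$ vanishes at every feasible graph, so $\eta\ge0$ affects the algorithm but not the problem. Starting from $\ww^0\ge\bm0$, a symmetric matrix $\bY^0$, and a vector $\yy^0$, both algorithms repeat three steps.
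\begin{enumerate}
\item Let $\Gamma_1\le\dots\le\Gamma_p$ be the eigenvalues of $\rho\sL\ww^l-\bY^l$, with orthonormal eigenvectors $\bm u_i$. Set $\bT^{l+1}=\sum_{i>k}\theta_i\bm u_i\bm u_i^\top$, where $\theta_i>0$ solves $\rho\theta_i-1/\theta_i=\Gamma_i$.
\item Let $\bP^l=\bm V^l\bm V^{l\top}$ project onto eigenvectors for the $k$ smallest eigenvalues of $\sL\ww^l$. Take for $\ww^{l+1}$ a stationary point on $\{\vv\ge\bm0\}$ of
\[
\psi_l(\vv)=f(\vv)+\eta\ip{\bP^l}{\sL\vv}+\tfrac\rho2\norm{\bT^{l+1}-\sL\vv+\bY^l/\rho}^2+\tfrac\rho2\norm{\sD\vv-\bm d+\yy^l/\rho}^2
\]
such that $\psi_l(\ww^{l+1})\le\psi_l(\ww^l)$.
\item Set $\bY^{l+1}=\bY^l+\rho(\bT^{l+1}-\sL\ww^{l+1})$ and $\yy^{l+1}=\yy^l+\rho(\sD\ww^{l+1}-\bm d)$.
\end{enumerate}
Step~2 is computed by a monotone projected gradient loop started at $\ww^l$. As in the original analysis, we take this loop to be run to its limit. For $\mathsf{kGL}$ it returns the unique minimizer of $\psi_l$. A \emph{run} is any sequence obeying these steps, with ties between eigenvalues broken arbitrarily. A run \emph{converges} if $(\bT^l,\ww^l,\bY^l,\yy^l)$ does.

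Earlier methods for $k$-component graphs are due to \citet{nie2016} and \citet{kumar2020}. The above scheme was developed further by \citet{cardoso2021} and extended to time-varying graphs by \citet{javaheri2025}. The general theory of nonconvex ADMM gives stationarity for large $\rho$, usually by means of a smooth block \citep{li2015,wang2019}. \citet{lin2026} allow two nonsmooth blocks under a subtransversality condition, and obtain $O(\epsilon^{-2})$ complexity and, under a Kurdyka--\L ojasiewicz condition, convergence of the whole sequence. Their conclusion is again stationarity, and their Lipschitz assumptions exclude $-\log\det^*$.

Two works are closest to our analysis. \citet{grussler2017} treat increasing convex functions of unitarily invariant norms under a rank constraint. Given a suitable solution of the dual problem, they prove local convergence in a region that grows with the step size. They also describe the possible limits for the squared Frobenius norm, and Theorem~\ref{thm:limits} is the counterpart of that description for~\eqref{eq:problem}. \citet{barber2020} combine the energy inequality of convex ADMM \citep{boyd2011} with restricted strong convexity at one point, assumed for all subgradients. We use the same kind of energy. Such an assumption cannot hold here without an error term, because there are many stationary points. We prove it for the particular subgradients that Step~1 generates. The use of dual certificates to identify clusters comes from the literature on convex relaxations \citep{ames2014,ling2018}.

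\section{Interpretations of Stationarity for $k$-component Graphs}

For a feasible $\ww$, write $\bT=\sL\ww$. Let $\bP$ be the orthogonal projector onto $\ker\bT$, and let $\lambda(\ww)$ be the smallest positive eigenvalue of $\bT$.

\begin{definition}
A pair $(\bY,\yy)$ is a \emph{certificate of level} $t\in\mathbb R$ for $\ww$ if
\[
\bY\succeq\bT^\dagger+t\bP,\qquad \ip{\bY}{\bT}=p-k,\qquad
\bm\xi:=\sL^*(\bS(\ww)-\bY)+\sD^*\yy\ge\bm0,\qquad \ip{\bm\xi}{\ww}=0.
\]
We call $\ww$ \emph{stationary} if it has a certificate. Its largest level is denoted by $\Lambda(\ww)$, and its \emph{margin} is $\delta(\ww)=\Lambda(\ww)-1/\lambda(\ww)$.
\end{definition}

The first two conditions hold for some $t$ iff $\bY-\bT^\dagger$ is normal to the manifold of matrices of rank $p-k$. Thus this is the usual stationarity of the augmented Lagrangian, with $\bm V\bm V^\top=\bP$ and multipliers $(\bY+\eta\bP,\yy)$.

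The operator $\sL^*$ maps positive semidefinite matrices to nonnegative vectors, so we may always replace $\bY$ by $\bT^\dagger+t\bP$. Let $C_1,\dots,C_k$ be the components of $\ww$, abbreviate $\bS=\bS(\ww)$, and put $z_i=y_i+S_{ii}-\Theta^\dagger_{ii}$. Then
\begin{equation}\label{eq:slack}
\xi_{ij}=z_i+z_j-2S_{ij}+
\begin{cases}
2\Theta^\dagger_{ij}, & i,j\in C_a,\\
-t\,(|C_a|^{-1}+|C_b|^{-1}), & i\in C_a,\ j\in C_b,\ a\ne b.
\end{cases}
\end{equation}
Hence the margin of a given graph is computed by a linear program in the $p+1$ variables $(\bm z,t)$.

\begin{proposition}\label{prop:partition}
For every feasible graph there is a stationary graph with the same components. In the Gaussian case it is unique. The largest level of a stationary graph is finite and attained.
\end{proposition}
\begin{proof}Appendix~\ref{app:partition} gives the argument.\end{proof}

For $\bm d=\one$, every partition into $k$ groups without singletons is therefore stationary, whatever the data. Even so, a large penalty does not guarantee stationarity.

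\begin{proposition}\label{prop:counter}
Let $p=8$, $k=3$, and $\bm d=\one$. There are data such that, for all $\rho>0$ and $\eta\ge0$, both algorithms have a run with $\bY^0=\bm0$ and $\yy^0=\bm0$ for which no limit point of $\ww^l$ is feasible.
\end{proposition}
\begin{proof}Appendix~\ref{app:counter} gives the construction.\end{proof}

\noindent\textit{Remark:} The two $k$-component theorems of \citet{cardoso2020} thus need additional hypotheses. Their boundedness argument shows only that each iterate is finite, and their lower bound on $\rho$ involves the iterates generated with that same $\rho$.

The margin identifies the stationary graphs to which the algorithms can converge.

\begin{theorem}\label{thm:limits}
For either algorithm, a graph $\ww$ is the limit of some convergent run iff it is stationary and $\delta(\ww)\ge-\rho\lambda(\ww)-\eta$. In the Gaussian case, $F(\ww)$ then exceeds the optimal value of~\eqref{eq:problem} by at most $kM(\rho\lambda(\ww)+\eta)$.
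\end{theorem}
\begin{proof}Appendix~\ref{app:limits} gives the argument.\end{proof}

So every feasible partition becomes a possible limit once $\rho$ or $\eta$ is large. A guarantee of global optimality from all initial points requires upper bounds on both.

\section{Global Convergence of the Algorithms}

\subsection{$k$-component Graphs}

Let $\ww^\star$ have a certificate $(\bY^\star,\yy^\star)$ of level $t$. Let $\lambda=\theta^\star_{k+1}\le\dots\le\theta^\star_p$ be the positive eigenvalues of $\bT^\star=\sL\ww^\star$. We define the \emph{gap} $\gamma$ of the certificate and, when $\gamma>0$, two constants:
\begin{equation}\label{eq:constants}
\gamma=t-\max_{j>k}\Big(\frac1{\theta^\star_j}+\rho\theta^\star_j\Big),\qquad
\sigma=\min\Big\{\frac1{M^2},\frac{\gamma}{3M}\Big\},\qquad
\mu=\Big(\frac{16}\rho+\frac1\sigma\Big)^{-1}.
\end{equation}
The energy of a run is
\begin{equation}\label{eq:energy}
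\Phi^l=\frac1{2\rho}\norm{\bY^l-\bY^\star+\rho(\bT^{l+1}-\bT^\star)}^2+\frac1{2\rho}\norm{\yy^l-\yy^\star}^2+\frac{2\eta}{\lambda}\norm{\sL\ww^l-\bT^\star}^2 .
\end{equation}

\begin{theorem}\label{thm:kgl}
In the Gaussian case, suppose that $\gamma>0$ and $0\le\eta<\lambda\mu/2$. Then $\ww^\star$ is the unique global minimizer of~\eqref{eq:problem}, and $F(\vv)\ge F(\ww^\star)+\frac\sigma2\norm{\sL\vv-\bT^\star}^2$ for all feasible $\vv$. Every run of $\mathsf{kGL}$, from any initial point, converges, with $\ww^l\to\ww^\star$ and
\[
\sum_{l\ge1}\norm{\sL\ww^l-\bT^\star}^2\le\frac{\Phi^0}{\mu-2\eta/\lambda}.
\]
\end{theorem}
\begin{proof}Appendix~\ref{app:kgl} gives the argument.\end{proof}

The admissible parameters do not depend on the initial point. Together with Theorem~\ref{thm:limits}, this settles convergence at small penalties for almost all inputs.

\begin{corollary}\label{cor:dichotomy}
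Let $\delta^\star$ be the largest margin of a stationary graph of the Gaussian problem. For Lebesgue almost every symmetric $\bS$, one of the following holds.
\begin{enumerate}
\item $\delta^\star>0$. For every $\rho<\delta^\star/M$ and all sufficiently small $\eta$, every run of $\mathsf{kGL}$ converges to the unique global minimizer.
\item $\delta^\star<0$. Whenever $\rho M+\eta<|\delta^\star|$, no run of $\mathsf{kGL}$ converges.
\end{enumerate}
\end{corollary}
\begin{proof}Appendix~\ref{app:dichotomy} gives the argument.\end{proof}

The second case does occur. For $p=5$, $k=2$, $\bm d=\one$, and $\bS=\bI$, each feasible graph consists of an edge and a triangle, and~\eqref{eq:slack} gives $\delta^\star=\frac{17}{30}-\frac23=-\frac1{10}$. The first case occurs when the data have sectors.

\subsection{Graphs with Sector Structure}

From now on $\bm d=\one$, and the \emph{sectors} $C_1,\dots,C_k$ partition the nodes.

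\begin{theorem}\label{thm:sectors}
\textup{(a)} Let all sectors have size $m\ge4$. For $i\ne j$, let $S_{ij}=\alpha$ within sectors and $S_{ij}=\alpha-\Delta$ across sectors, where $\Delta>0$. If $\rho<(m-1)\Delta$, then the graph that is uniform on each sector has a certificate with $\gamma>0$, so Theorem~\ref{thm:kgl} applies. If $\rho\ge m\Delta+1/m$, then for every $\eta\ge0$ some run of $\mathsf{kGL}$ stays at a graph whose components are not the sectors.

\textup{(b)} Let the sector sizes lie between $m\ge4$ and $\bar m$. Let the observations be independent copies of $r\bm g$, where $r>0$ is any random variable and $\bm g$ is centered Gaussian with correlation matrix $\bm R$. Suppose that $R_{ij}=\alpha_a$ for distinct $i,j\in C_a$, that $R_{ij}\le\frac12(\alpha_a+\alpha_b)-\Delta$ for $i\in C_a$ and $j\in C_b$ with $a\ne b$, and that $m\Delta\ge12$. Let
\[
S_{ij}=\sin\Big(\frac{\pi}{2n}\sum_{s=1}^n\operatorname{sign}(x_{si}x_{sj})\Big),\qquad n\ge1536\,\pi^2\Big(\frac{\bar m}{m\Delta}\Big)^2\log p .
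\]
With probability at least $1-1/p$, a graph whose components are the sectors has a certificate with $\gamma>0$ for every $\rho<m\Delta/4$, so Theorem~\ref{thm:kgl} applies.
\end{theorem}
\begin{proof}Appendix~\ref{app:sectors} gives the argument.\end{proof}

The matrix in (b) is the classical quadrant estimate of $\bm R$. Robust plug-in estimates of this kind were used for graphical models by \citet{liu2012}.

\subsection{$k$-component Heavy-tailed Graphs}

The Student-$t$ loss is concave, and its negative curvature is large near $\ww=\bm0$. A certificate alone is no longer enough. We must also control this curvature and keep the iterates away from graphs with small degrees.

Let $p=km$ and let all sectors have size $m$. The observations are independent copies of
\begin{equation}\label{eq:model}
\bm x=r\bm g,\qquad \bm g=\sqrt\upsilon\,\phi_0\one+\sqrt\Delta\sum_{a=1}^k\phi_a\one_{C_a}+\bm\zeta ,
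\end{equation}
where $\upsilon\ge0$ and $0<\Delta\le1$. The market factor $\phi_0$, the sector factors $\phi_a$, and the entries of $\bm\zeta$ are independent standard normal variables. The variable $r>0$ is independent of $\bm g$, and
\[
2<\nu\le p,\qquad \E r^2\le p,\qquad \E r^{-2}\le p/\nu .
\]
Student-$t$ data correspond to $r^2=\nu/\chi^2_\nu$. They satisfy these conditions once $p\ge\max\{\nu,\nu/(\nu-2)\}$.

\begin{theorem}\label{thm:ktgl}
There are absolute constants $c_0,C_0>0$ such that, under~\eqref{eq:model}, the following holds almost surely for all sufficiently large $n$. Suppose that
\[
C_0\log p\le\rho\le c_0m\Delta,\qquad 0\le\eta\le c_0 .
\]
Then the Student-$t$ problem~\eqref{eq:problem} has a unique global minimizer $\ww^\star$, and its components are the sectors. Every run of $\mathsf{ktGL}$ with $\bY^0=\bm0$, $\yy^0=\bm0$, and $\norm{\sL\ww^0-\bI}^2\le c_0p$ converges, with $\sum_l\norm{\sL\ww^l-\sL\ww^\star}^2<\infty$.
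\end{theorem}
\begin{proof}Appendix~\ref{app:ktgl} gives the argument.\end{proof}

The condition on $\ww^0$ does not involve the data. It holds for every graph with unit degrees and weights at most $c_0$. This includes the uniform complete graph and the uniform graph on any partition into $k$ equal groups, however wrong.

\section{Conclusions}

The algorithms $\mathsf{kGL}$ and $\mathsf{ktGL}$ can find the global optimum of a problem that has a stationary point for every feasible partition, provided that $\rho$ and $\eta$ are not too large. For $\mathsf{kGL}$, the condition on the data is necessary at small penalties up to a null set, and the bound on $\rho$ is asymptotically sharp. We do not claim that the bound on $\eta$ is sharp. The result for $\mathsf{ktGL}$ is narrower: it assumes a factor model, restricts the initial point, and gives no explicit sample size.

\appendix

\section{Definitions}\label{app:def}

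With $\bm e_i$ the standard basis vectors, the operators and their adjoints are
\begin{align*}
\sL\ww&=\sum_{i<j}w_{ij}(\bm e_i-\bm e_j)(\bm e_i-\bm e_j)^\top, & (\sL^*\bm A)_{ij}&=A_{ii}+A_{jj}-2A_{ij},\\
\sD\ww&=\mathsf{diag}(\sL\ww), & (\sD^*\yy)_{ij}&=y_i+y_j .
\end{align*}
For $\ww\ge\bm0$ we have $\bm0\preceq\sL\ww\preceq2\Diag(\sD\ww)$, so feasible Laplacians have eigenvalues in $[0,M]$. For a random variable $X$ we write $|X|_s=(\E|X|^s)^{1/s}$. We use three standard facts.
\begin{description}
\item[(F1)] For symmetric $\bm A$ and $\bm B$, the number $\ip{\bm A}{\bm B}$ is at least the sum of the products of their eigenvalues taken in opposite orders. Equivalently, $\norm{\bm A-\bm B}$ is at least the distance between their sorted vectors of eigenvalues \citep{horn2013}.
\item[(F2)] A polynomial $X$ of degree at most two in jointly Gaussian variables satisfies $|X|_4\le3|X|_2$ \citep{janson1997}.
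\item[(F3)] Let an integrand be continuous in a parameter from a compact Euclidean set and dominated by an integrable function. Then its averages over independent, identically distributed samples converge to its mean uniformly in the parameter, almost surely \citep{jennrich1969}.
\end{description}

\section{Proofs}

We first record what the three steps give. Put $\bZ^l=\bY^l+\rho(\bT^{l+1}-\sL\ww^l)$. Its eigenvalue on $\bm u_i$ is $1/\theta_i$ for $i>k$, and $-\Gamma_i\ge-\Gamma_{k+1}$ for $i\le k$. If $\bm\Pi^l$ projects onto $\ker\bT^{l+1}$, it follows that
\begin{equation}\label{eq:step1}
\bZ^l\succeq(\bT^{l+1})^\dagger+\Big(\frac1{\theta_{k+1}}-\rho\theta_{k+1}\Big)\bm\Pi^l,\qquad \ip{\bZ^l}{\bT^{l+1}}=p-k .
\end{equation}
Steps~2 and~3 give, for $l\ge1$ and all $\vv\ge\bm0$,
\begin{equation}\label{eq:step2}
\ip{\sL^*(\bS(\ww^l)+\eta\bP^{l-1}-\bY^l)+\sD^*\yy^l}{\vv-\ww^l}\ge0 .
\end{equation}

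\subsection{Proof of Proposition~\ref{prop:partition}}\label{app:partition}

Consider the polytope of graphs with degrees $\bm d$ and no edges between the given components. On it, $f(\ww)-\log\det(\sL\ww+\bP)$ is lower semicontinuous, equals $F$ at feasible graphs, and is $+\infty$ elsewhere. It therefore has a feasible minimizer. The constraints are linear, so KKT multipliers $\yy$ exist. The KKT conditions are the conditions on $\bm\xi$ within components. By~\eqref{eq:slack}, those across components hold for sufficiently negative $t$. In the Gaussian case the function is strictly convex, so its KKT point is unique.

Finally, $w_{ij}\xi_{ij}=0$ fixes $\sum_{i\in C_a}d_iz_i=\sum_{i<j\in C_a}w_{ij}(z_i+z_j)$ for each $a$. Summing $d_id_j\xi_{ij}\ge0$ over $C_1\times C_2$ then bounds $t$ from above. A bounded feasible linear program attains its value. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

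The problem is feasible, with components of sizes $2$, $2$, and $4$. Identify the nodes with the group $\mathbb Z_2^3$. Call a matrix or a graph invariant if its $(i,j)$ entry depends only on $i+j$. The invariant matrices are those diagonalized by the eight characters. Let the observations be nonzero multiples of the characters. Then the sample covariance matrix and every $\bS(\ww)$ are invariant.

Start from any invariant $\ww^0$, and choose normalized characters as eigenvectors whenever eigenvalues tie. Suppose that $\ww^l$ and $\bY^l$ are invariant and that $\yy^l$ is a multiple of $\one$. Then $\bT^{l+1}$ and $\bP^l$ are invariant, and so is each projected gradient iterate for $\psi_l$. The same properties therefore hold at iteration $l+1$.

Consequently every limit point of $\ww^l$ is invariant. Its components are the cosets of a subgroup, so their number is $1$, $2$, $4$, or $8$, and never $3$. \qed

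\subsection{Proof of Theorem~\ref{thm:limits}}\label{app:limits}

Let $\ww^\star$ have kernel projector $\bP^\star$ and a certificate $(\bY^\star,\yy^\star)$ of level $t$, with associated vector $\bm\xi^\star$. Define
\[
N(\vv)=\ip{\bS(\ww^\star)-\bS(\vv)}{\sL\vv-\bT^\star}-\ip{\bm\xi^\star}{\vv},\qquad\vv\ge\bm0.
\]
In the Gaussian case $N\le0$. Since $\ip{\bm\xi^\star}{\ww^\star}=0$, we also have
\begin{equation}\label{eq:N}
N(\vv)=\ip{\bY^\star-\bS(\vv)}{\sL\vv-\bT^\star}-\ip{\yy^\star}{\sD\vv-\bm d}.
\end{equation}

\begin{lemma}\label{lem:growth}
Let $\vv$ be feasible, let $\vv_\tau=\ww^\star+\tau(\vv-\ww^\star)$, and let $\lambda=\lambda(\ww^\star)$. For every $\sigma\in[0,M^{-2}]$,
\[
F(\vv)-F(\ww^\star)\ge\Big(t-\frac1\lambda-\sigma\lambda\Big)\ip{\bP^\star}{\sL\vv}+\frac\sigma2\norm{\sL\vv-\bT^\star}^2-\int_0^1\frac{N(\vv_\tau)}{\tau}\,d\tau .
\]
\end{lemma}
\begin{proof}
Let $\bL=\sL\vv$ have positive eigenvalues $\ell_{k+1}\le\dots\le\ell_p$. By~\eqref{eq:N},
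\[
f(\vv)-f(\ww^\star)+\int_0^1\frac{N(\vv_\tau)}{\tau}\,d\tau=\ip{\bY^\star}{\bL-\bT^\star}\ge\ip{\bT^{\star\dagger}+t\bP^\star}{\bL}-(p-k).
\]
The function $1/\theta+\sigma\theta$ decreases on $(0,M]$. Hence (F1) gives
\[
\ip{\bT^{\star\dagger}+\sigma\bT^\star+(1/\lambda+\sigma\lambda)\bP^\star}{\bL}\ge\sum_{j>k}\ell_j(1/\theta_j^\star+\sigma\theta_j^\star).
\]
Moreover, $2\sum_j\ell_j\theta^\star_j-2\ip{\bT^\star}{\bL}=\norm{\bL-\bT^\star}^2-\sum_j(\ell_j-\theta^\star_j)^2$. Thus the left side of the claim minus its right side is at least
\[
\sum_{j>k}\Big[\frac{\ell_j}{\theta_j^\star}-1-\log\frac{\ell_j}{\theta^\star_j}-\frac\sigma2(\ell_j-\theta^\star_j)^2\Big].
\]
Each term is nonnegative, because $-\log$ is $M^{-2}$-strongly convex on $(0,M]$.
\end{proof}

Suppose that a run converges to $(\bT,\ww,\bY,\yy)$. Step~3 gives $\bT=\sL\ww$ and $\sD\ww=\bm d$. The eigenvalues $\Gamma_i$ converge, so the $\theta_i$ with $i>k$ have positive limits. Hence $\ww$ is feasible, $(\bT^{l+1})^\dagger\to\bT^\dagger$, and both $\bm\Pi^l$ and $\bP^l$ tend to $\bP$. Also $\bZ^l\to\bY$. Passing to the limit in~\eqref{eq:step1} and~\eqref{eq:step2} shows that $(\bY-\eta\bP,\yy)$ is a certificate of level $1/\lambda-\rho\lambda-\eta$, where $\lambda=\lambda(\ww)$. This is the asserted bound on the margin. In the Gaussian case, Lemma~\ref{lem:growth} with $\sigma=0$ gives the bound on $F(\ww)$, since $\ip{\bP}{\sL\vv}\le kM$.

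Conversely, let $(\bT^\dagger+t\bP,\yy)$ be a certificate with $t\ge1/\lambda-\rho\lambda-\eta$. Start from $\ww$, $\yy$, and $\bY=\bT^\dagger+(t+\eta)\bP$. The eigenvalues of $\rho\bT-\bY$ are $\rho\theta-1/\theta$ for the positive eigenvalues $\theta$ of $\bT$, and $-(t+\eta)\le\rho\lambda-1/\lambda$ on $\ker\bT$. So Step~1 can return $\bT$, and must do so if the inequality is strict. Then $\nabla\psi_0(\ww)=\bm\xi$, so Step~2 can return $\ww$, and the run is constant. \qed

\subsection{Proof of Theorem~\ref{thm:kgl}}\label{app:kgl}

The next two lemmas hold for both losses and for any certificate with $\gamma>0$. Write
\begin{gather*}
\bH^l=\sL\ww^l-\bT^\star,\qquad h_l=\norm{\bH^l},\qquad \bm s^l=\sD\ww^l-\bm d,\qquad e_l^2=\norm{\bT^{l+1}-\sL\ww^l}^2+\norm{\bm s^l}^2,\\
D_l=\ip{\bZ^l-\bY^\star}{\bT^\star-\bT^{l+1}},\qquad G_l=D_l+\tfrac\rho2e_l^2 .
\end{gather*}
For a convex problem, $D_l\ge0$ would follow from monotonicity of the subdifferential. Here it follows from the ordering of the eigenvalues in Step~1.

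\begin{lemma}\label{lem:spectral}
For all $l\ge0$, we have $D_l\ge0$ and $G_l\ge\mu h_l^2$.
\end{lemma}
\begin{proof}
Drop the iteration index, so that $\bT=\bT^{l+1}$, and put $\theta=\theta_{k+1}$. Set $\theta_i=\theta_i^\star=0$ for $i\le k$. Let $\bm u^\star_j$ be orthonormal eigenvectors of $\bT^\star$. The matrix with entries $\pi_{ij}=\ip{\bm u_i}{\bm u_j^\star}^2$ is doubly stochastic, so
\begin{equation}\label{eq:mass}
\sum_{i\le k<j}\pi_{ij}=\sum_{j\le k<i}\pi_{ij}=p-k-\sum_{i,j>k}\pi_{ij}.
\end{equation}
We have $D=\ip{\bZ}{\bT^\star}+\ip{\bY^\star}{\bT}-2(p-k)$. By~\eqref{eq:step1} and the definition of a certificate,
\[
D\ge\sum_{i,j>k}\pi_{ij}\frac{(\theta_i-\theta_j^\star)^2}{\theta_i\theta^\star_j}
+\sum_{i\le k<j}\pi_{ij}\Big[\Big(\frac1\theta-\rho\theta\Big)\theta^\star_j-2\Big]
+t\sum_{j\le k<i}\pi_{ij}\theta_i .
\]
Since $t>\gamma\ge3\sigma M$, we have $t\theta_i\ge(t-\sigma M)\theta+\sigma M\theta_i$ for $i>k$. By~\eqref{eq:mass}, the constant $(t-\sigma M)\theta$ can be moved from the last sum to the middle one. The bracket then becomes
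\[
\frac{\theta_j^\star}{\theta}+(t-\sigma M-\rho\theta^\star_j)\theta-2
\ge\frac{\theta_j^\star}{\theta}+(1+2\sigma\theta_j^{\star2})\frac{\theta}{\theta^\star_j}-2
\ge2\sqrt{1+2\sigma\theta_j^{\star2}}-2\ge\sigma\theta_j^{\star2}.
\]
Here we used~\eqref{eq:constants}, $\theta^\star_j\le M$, and $\sigma\theta_j^{\star2}\le1$.

Let $\bar\theta_i=\min\{\theta_i,M\}$ and $\bar\bT=\sum_i\bar\theta_i\bm u_i\bm u_i^\top$. The coefficient left in the last sum is $\sigma M\theta_i\ge\sigma\bar\theta_i^2$. The coefficient in the first sum increases with $\theta_i$ for $\theta_i\ge\theta_j^\star$, so it is at least $(\bar\theta_i-\theta^\star_j)^2/M^2$. Altogether,
\[
D\ge\sigma\sum_{i,j}\pi_{ij}(\bar\theta_i-\theta_j^\star)^2=\sigma\norm{\bar\bT-\bT^\star}^2 .
\]

Next, $\norm{\bT-\bar\bT}$ is the distance from $\bT-M\bI$ to the negative semidefinite cone. As $\sL\ww\preceq M\bI+2\Diag(\bm s)$, this distance is at most $\norm{\bT-\sL\ww}+2\norm{\bm s}$. Therefore
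\[
h\le2\norm{\bT-\sL\ww}+2\norm{\bm s}+\sqrt{D/\sigma}\le\sqrt8\,e+\sqrt{D/\sigma}.
\]
The Cauchy--Schwarz inequality gives $h^2\le(16/\rho+1/\sigma)G$.
\end{proof}

\begin{lemma}\label{lem:energy}
For all $l\ge1$,
\begin{equation}\label{eq:descent}
\Phi^l-\Phi^{l-1}\le-G_l+N(\ww^l)+\frac{2\eta}\lambda h_l^2 .
\end{equation}
If $N(\ww^l)+\frac{2\eta}{\lambda}h_l^2\le\vartheta G_l$ for some $\vartheta<1$ and all $l\ge1$, then $\sum_{l\ge1}G_l\le\Phi^0/(1-\vartheta)$, and the run converges with $\ww^l\to\ww^\star$.
\end{lemma}
\begin{proof}
Let $E^l$ be the sum of the first two terms of~\eqref{eq:energy}. Step~3 gives $\bY^{l-1}+\rho\bT^l=\bY^l+\rho\sL\ww^l$ and $\yy^{l-1}=\yy^l-\rho\bm s^l$. Expanding the squares, we obtain
\[
E^l-E^{l-1}=-G_l-\ip{\bY^l-\bY^\star}{\bH^l}+\ip{\yy^l-\yy^\star}{\bm s^l}.
\]
By~\eqref{eq:step2} with $\vv=\ww^\star$ and by~\eqref{eq:N}, the last two terms add up to at most
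\[
N(\ww^l)-\eta\ip{\bP^{l-1}}{\bH^l}\le N(\ww^l)+\eta\ip{\bP^{l-1}}{\bT^\star}.
\]
The choice of $\bP^{l-1}$ ensures that $\ip{\bP^{l-1}-\bP^\star}{\sL\ww^{l-1}}\le0$. Hence $\ip{\bP^{l-1}}{\bT^\star}\le\norm{\bP^{l-1}-\bP^\star}\,h_{l-1}$. Also
\[
\norm{\bP^{l-1}-\bP^\star}^2=2\ip{\bP^{l-1}}{\bI-\bP^\star}\le\tfrac2\lambda\ip{\bP^{l-1}}{\bT^\star}.
\]
These two bounds give $\ip{\bP^{l-1}}{\bT^\star}\le2h_{l-1}^2/\lambda$, which proves~\eqref{eq:descent}.

Under the additional hypothesis, summing~\eqref{eq:descent} gives the bound on $\sum G_l$. By Lemma~\ref{lem:spectral}, $h_l$ and $e_l$ are square summable, so $\ww^l\to\ww^\star$ and $\bT^l\to\bT^\star$.

It remains to show that the bounded sequence $\bm a^l=(\bY^l+\rho(\bT^{l+1}-\bT^\star),\yy^l)$ converges. Let $\bm a_1$ and $\bm a_2$ be limit points. The limiting argument of Appendix~\ref{app:limits}, applied along subsequences, shows that each $\bm a_i-(\eta\bP^\star,\bm0)$ is a certificate for $\ww^\star$. A convex combination of certificates is a certificate, with the same combination of levels. Thus, for small $\epsilon>0$, both
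\[
\bm b_i=(1-\epsilon)(\bY^\star,\yy^\star)+\epsilon\big(\bm a_i-(\eta\bP^\star,\bm0)\big),\qquad i=1,2,
\]
are certificates with positive gap. Apply~\eqref{eq:descent} to each of them. Since $\bS(\cdot)$ is Lipschitz, the right side is at most a constant times $h_l^2$, which is summable. So $\norm{\bm a^l-\bm b_i}^2$ converges for $i=1,2$. Subtracting, $\ip{\bm a^l}{\bm a_1-\bm a_2}$ converges, and this forces $\bm a_1=\bm a_2$.
\end{proof}

In the Gaussian case $N\le0$. Since $t-1/\lambda\ge\gamma\ge\sigma\lambda$, Lemma~\ref{lem:growth} gives the lower bound on $F$. By Lemma~\ref{lem:spectral}, Lemma~\ref{lem:energy} applies with $\vartheta=2\eta/(\lambda\mu)$, and $\sum h_l^2\le\sum G_l/\mu$ gives the remaining claims. \qed

\subsection{Proof of Corollary~\ref{cor:dichotomy}}\label{app:dichotomy}

By Proposition~\ref{prop:partition} there are finitely many stationary graphs. The one with the largest margin has a certificate with $\gamma\ge\delta^\star-\rho M$. The first case therefore follows from Theorem~\ref{thm:kgl}, and the second from Theorem~\ref{thm:limits}.

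Now fix a feasible partition, with projector $\bP$. Replacing $\bS$ by $\bS+c\bP$ leaves its stationary graph unchanged and adds $c$ to the margin. Thus the set of $\bS$ for which this margin vanishes meets each line parallel to $\bP$ in one point. This set is semialgebraic, hence measurable, and it is null by Fubini's theorem. The set $\{\delta^\star=0\}$ lies in a finite union of such sets. \qed

\subsection{Proof of Theorem~\ref{thm:sectors}}\label{app:sectors}

\textit{Part (a).} The uniform graph with unit degrees on $q$ nodes has positive eigenvalues $q/(q-1)$, and $\Theta^\dagger_{ij}=-(q-1)/q^2$ for $i\ne j$. For the partition into sectors, take $z_i=\alpha+(m-1)/m^2$ and $t=m\Delta+(m-1)/m$. Then~\eqref{eq:slack} gives $\bm\xi=\bm0$. The gap is $\gamma=m\Delta-\rho m/(m-1)$, which is positive for $\rho<(m-1)\Delta$.

Now move one node $i_0$ from $C_1$ to $C_2$, and take the uniform graph on each new group. For a node in a group of size $q$ put $z_i=\alpha+(q-1)/q^2$, and then subtract $2\Delta$ from $z_{i_0}$. This gives $\xi_{ij}=0$ within groups. For nodes in different groups of sizes $q$ and $q'$,
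\[
z_i+z_j-2S_{ij}\ge\frac{m-2}{m-1}\Big(\frac1q+\frac1{q'}\Big),
\]
except for pairs joining $i_0$ to its own sector, where $2\Delta$ must be subtracted on the right. For these pairs $1/q+1/q'\ge2/m$. So we have a certificate of level $(m-2)/(m-1)-m\Delta$. As $\lambda=(m+1)/m$, the margin is at least $-m\Delta-2/(m^2-1)$. This exceeds $-\rho\lambda-\eta$ when $\rho\ge m\Delta+1/m$, and Appendix~\ref{app:limits} provides a constant run.

\medskip
For part (b) and for Theorem~\ref{thm:ktgl} we need a deterministic estimate.

\begin{lemma}\label{lem:separation}
Let $\ww$ be stationary, with unit degrees and components $C_a$ of sizes $m_a\ge4$. Suppose that $\bS=\bS(\ww)$ satisfies $|S_{ij}-\alpha_a|\le\varepsilon$ for distinct $i,j\in C_a$. Let $\bm z$ come from any certificate as in~\eqref{eq:slack}. Then
\[
-5\varepsilon\le z_i-\alpha_a\le6m_a\varepsilon+1\quad(i\in C_a),\qquad
\sum_\theta\Big(\theta+\frac1\theta-2\Big)\le2m_a\varepsilon+1,
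\]
where $\theta$ ranges over the positive eigenvalues of the block of $\sL\ww$ on $C_a$. In particular, $1/\theta\le3+2m_a\varepsilon$.
\end{lemma}
\begin{proof}
Work within one component and drop the index $a$. Let $\bm\Sigma$ be the pseudoinverse of the block $\bT$. Its rows sum to zero. Since $\Theta_{ii}=1$, the Cauchy--Schwarz inequality gives $\Sigma_{ii}\ge(1-1/m)^2$. The adjacency matrix $\bm W=\bI-\bT$ is doubly stochastic, and $\ip{\bm W}{\bm\Sigma}=\tr\bm\Sigma-(m-1)$. Summing $W_{ij}\xi_{ij}=0$ over all pairs, and summing $\xi_{ij}\ge0$ over $j\ne i$, we get
\begin{align}
\textstyle\sum_jz_j&\le m(\alpha+\varepsilon)+m-1-\tr\bm\Sigma,\label{eq:zsum}\\
\textstyle(m-2)z_i+\sum_jz_j&\ge2(m-1)(\alpha-\varepsilon)+2\Sigma_{ii}.\label{eq:zrow}
\end{align}
We have $m-1-\tr\bm\Sigma\le1-1/m\le2\Sigma_{ii}$. Subtracting gives $(m-2)(z_i-\alpha)\ge-(3m-2)\varepsilon$, so $z_i-\alpha\ge-5\varepsilon$. The upper bound on $z_i$ follows from this and~\eqref{eq:zsum}.

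Summing~\eqref{eq:zrow} over $i$ gives $\sum_jz_j\ge m(\alpha-\varepsilon)+\tr\bm\Sigma/(m-1)$. With~\eqref{eq:zsum}, this yields $\tr\bm\Sigma\le2(m-1)\varepsilon+(m-1)^2/m$. The sum in the lemma equals $m+\tr\bm\Sigma-2(m-1)$, which is therefore at most $2m\varepsilon+1/m$.
\end{proof}

\textit{Part (b).} Put $\varepsilon=m\Delta/(32\bar m)$. Sheppard's formula gives $\E\operatorname{sign}(g_ig_j)=\frac2\pi\arcsin R_{ij}$. By Hoeffding's inequality and a union bound, all $|S_{ij}-R_{ij}|$ are at most $\varepsilon$, except with probability at most $p^2\exp(-2n\varepsilon^2/\pi^2)\le1/p$.

Apply Lemma~\ref{lem:separation} to the stationary graph whose components are the sectors. Across sectors, $z_i+z_j-2S_{ij}\ge2\Delta-12\varepsilon$. By~\eqref{eq:slack}, the same $\bm z$ gives a certificate of level $t=m(\Delta-6\varepsilon)$. Hence
\[
\gamma\ge t-3-2\bar m\varepsilon-2\rho\ge\tfrac34m\Delta-3-2\rho\ge\tfrac12m\Delta-2\rho,
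\]
which is positive for $\rho<m\Delta/4$. \qed

\subsection{Proof of Theorem~\ref{thm:ktgl}}\label{app:ktgl}

The letter $C$ denotes absolute constants that do not depend on $c_0$ or $C_0$. We take $c_0\le1/16$ small and $C_0$ large. The hypothesis on $\rho$ then makes $\rho$, $m\Delta$, $m$, and $p$ as large as we need. Define the compact set
\[
\mathcal U=\{\vv\ge\bm0:\norm{\sD\vv-\one}^2\le p/16\}.
\]
Put $\chi=\nu/r^2$, $q_{\vv}=\bm g^\top\sL\vv\,\bm g$, and $\omega_{\vv}=(p+\nu)/(\chi+q_{\vv})$. Expectations are over one fresh observation, with all graphs held fixed. By (F3), with envelope $(p+\nu)\norm{\bm x}^2/\nu$,
\begin{equation}\label{eq:lln}
\bS(\vv)\to\E[\omega_{\vv}\bm g\bm g^\top]\quad\text{uniformly on }\mathcal U,\text{ almost surely.}
\end{equation}
None of the requirements on $n$ below depends on $\rho$, $\eta$, or the run.

\paragraph{Step 1: negative moments.}
For $\vv\in\mathcal U$ we have $3p/4\le\tr\sL\vv\le5p/4$ and $\norm{\sL\vv}^2\le2\norm{\sD\vv}^2\le25p/8$. The eigenvalues of $\sL\vv$ that are at least $1/4$ sum to at least $p/2$. By the Cauchy--Schwarz inequality, their number $K$ is at least $2p/25$. The covariance matrix of $\bm g$ dominates $\bI$, so $q_{\vv}$ stochastically dominates one quarter of a chi-square variable with $K$ degrees of freedom. Hence
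\begin{equation}\label{eq:negative}
|1/q_{\vv}|_4\le4/(K-8)\le C/p\qquad(\vv\in\mathcal U).
\end{equation}

\paragraph{Step 2: a certificate.}
Let $\vv$ be feasible, with the sectors as components. Then $q_{\vv}=\bm\zeta^\top\sL\vv\,\bm\zeta$ is independent of the factors, so
\[
\E[\omega_{\vv}\bm g\bm g^\top]=\E[\omega_{\vv}]\Big(\upsilon\one\one^\top+\Delta\sum_a\one_{C_a}\one_{C_a}^\top\Big)+\E[\omega_{\vv}\bm\zeta\bm\zeta^\top].
\]
Since $\E(\chi+q_{\vv})\le2p$, Jensen's inequality gives $\E\omega_{\vv}\ge1/2$. By~\eqref{eq:negative}, $\E[\omega_{\vv}\zeta_i^2]\le C$. For $i\ne j$, Gaussian integration by parts and H\"older's inequality give
\[
\big|\E[\omega_{\vv}\zeta_i\zeta_j]\big|=2(p+\nu)\Big|\E\frac{\zeta_j(\sL\vv\,\bm\zeta)_i}{(\chi+q_{\vv})^2}\Big|\le\frac Cp,
\]
because $(\sL\vv\,\bm\zeta)_i$ has variance at most $2$.

Let $\ww^\star$ be a stationary graph whose components are the sectors (Proposition~\ref{prop:partition}), and put $\bar\omega=\E\omega_{\ww^\star}$. By~\eqref{eq:lln}, the following holds for large $n$, with $\varepsilon=C/p$. The off-diagonal entries of $\bS(\ww^\star)$ are within $\varepsilon$ of $\alpha=\bar\omega(\upsilon+\Delta)$ inside sectors, and within $\varepsilon$ of $\bar\omega\upsilon$ across sectors. The diagonal entries are within $C$ of $\alpha$.

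Lemma~\ref{lem:separation} now shows that $\lambda\ge\lambda_0$ for an absolute constant $\lambda_0>0$, and that the multipliers $y^\star_i=z_i-S_{ii}(\ww^\star)+\Theta^{\star\dagger}_{ii}$ satisfy $|y_i^\star|\le C$. It also gives $\norm{\bT^\star-\bI}^2\le Ck$, since $(\theta-1)^2\le2(\theta+1/\theta-2)$ on $(0,2]$.

Take $t=2\rho+1/\lambda_0+2$ and $\bY^\star=\bT^{\star\dagger}+t\bP^\star$. Then $6\varepsilon+t/m\le2c_0\Delta+C/m\le\Delta/24$. By~\eqref{eq:slack}, pairs across sectors satisfy
\begin{equation}\label{eq:cross}
\xi^\star_{ij}\ge2(\bar\omega\Delta-6\varepsilon-t/m)\ge2(\bar\omega-\tfrac1{24})\Delta>0 .
\end{equation}
So $(\bY^\star,\yy^\star)$ is a certificate with $\gamma\ge2$, $\sigma=1/4$, and $\mu\ge1/5$. Moreover,
\begin{equation}\label{eq:certsize}
\norm{\bY^\star}^2+\norm{\yy^\star}^2\le C(p+k\rho^2).
\end{equation}

\paragraph{Step 3: the curvature of the loss.}
For $\vv\in\mathcal U$ write $\bL=\sL\vv$, $\bH=\bL-\bT^\star$, and $\bm s=\sD\vv-\one$. We claim that, for large $n$,
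\begin{equation}\label{eq:curvature}
N(\vv)\le C\big(\norm{\bm s}^2+\norm{\bH}^2/p\big)\qquad\text{for all }\vv\in\mathcal U .
\end{equation}
The quantity $N(\vv)+\ip{\bm\xi^\star}{\vv}$ is the sample average of
\[
T=\frac{(p+\nu)(\bm x^\top\bH\bm x)^2}{(\nu+\bm x^\top\bL\bm x)(\nu+\bm x^\top\bT^\star\bm x)}.
\]
To apply (F3), regard $\bH$, $\bL$, and $\bT^\star$ as separate parameters. Let $\bH$ range over the unit sphere, $\bL$ over $\sL\mathcal U$, and $\bT^\star$ over the feasible Laplacians with kernel projector $\bP^\star$ and $\lambda\ge\lambda_0$. This set is compact. An integrable envelope is $(p+\nu)r^2\norm{\bm g}^4/(\nu\lambda_0\norm{(\bI-\bP^\star)\bm\zeta}^2)$. By homogeneity in $\bH$, for large $n$ the sample average is at most $\E T+\norm{\bH}^2/p$, uniformly in the parameters.

To bound $\E T$, let $\bm f=\sqrt\Delta\sum_a\phi_a\one_{C_a}$ and
\[
b=\chi+q_{\ww^\star},\qquad A=\bm f^\top\bL\bm f\ge0,\qquad X=2\bm f^\top\bL\bm\zeta+\bm\zeta^\top\bH\bm\zeta .
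\]
Then $b+A+X=\chi+q_{\vv}$, and $T=(p+\nu)\kappa(A+X)/b$ with $\kappa(u)=u^2/(b+u)$. Direct calculation gives
\[
\kappa(A+X)=A-\frac{bA}{b+A}+\kappa'(A)X+\frac{b^2X^2}{(b+A)^2(b+A+X)},\qquad 0\le\kappa'(A)\le\frac{2A}{b+A}.
\]
Using $2|X|\le b/2+2X^2/b$, we obtain
\begin{equation}\label{eq:T}
\frac{T}{p+\nu}\le\frac Ab-\frac{A}{2(b+A)}+\frac{2X^2}{q_{\ww^\star}^2}+\frac{X^2}{q_{\ww^\star}q_{\vv}} .
\end{equation}

Let $\beta_i$ be the total weight in $\vv$ from node $i$ to other sectors, and let $\beta=\sum_i\beta_i\le5p/4$. Then $\E A=\Delta\beta$ and $\E A^2\le3(\E A)^2$. Also $A$ is independent of $b$, and $\E b\le2p$. Therefore $(p+\nu)\E[A/b]=\bar\omega\Delta\beta$. The Cauchy--Schwarz inequality $(\E A)^2\le\E[A/(b+A)]\,\E[A(b+A)]$ gives
\[
\E\frac A{b+A}\ge\frac{\E A}{\E b+3\E A}\ge\frac{\Delta\beta}{6p}.
\]
Next, $0\le\beta_i\le1+s_i$ implies $\beta_i^2\le2\beta_i+s_i^2$, and $\sum_a\norm{\bL\one_{C_a}}^2\le2\sum_i\beta_i^2$. Thus
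\[
\E X^2=4\Delta\sum_a\norm{\bL\one_{C_a}}^2+(\tr\bH)^2+2\norm{\bH}^2\le16\Delta\beta+(p+8)\norm{\bm s}^2+2\norm{\bH}^2 .
\]
By H\"older's inequality, (F2), and~\eqref{eq:negative}, the last two terms of~\eqref{eq:T} have expectation at most $C\,\E X^2/p^2$. We conclude that
\[
\E T\le\big(\bar\omega-\tfrac1{12}+\tfrac Cp\big)\Delta\beta+C\big(\norm{\bm s}^2+\norm{\bH}^2/p\big).
\]
By~\eqref{eq:cross}, $\ip{\bm\xi^\star}{\vv}\ge(\bar\omega-\frac1{24})\Delta\beta$. Since $p$ is large, this proves~\eqref{eq:curvature}.

\paragraph{Step 4: global optimality.}
If $\vv$ is feasible, the segment from $\ww^\star$ to $\vv$ has unit degrees. Lemma~\ref{lem:growth} and~\eqref{eq:curvature} give
\[
F(\vv)-F(\ww^\star)\ge\big(\tfrac18-\tfrac Cp\big)\norm{\sL\vv-\bT^\star}^2 .
\]
So $\ww^\star$ is the unique global minimizer.

\paragraph{Step 5: the iterates stay in $\mathcal U$.}
By Lemma~\ref{lem:spectral}, $G_l\ge h_l^2/5$ and $G_l\ge\rho\norm{\bm s^l}^2/2$. Hence~\eqref{eq:curvature} implies
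\begin{equation}\label{eq:half}
N(\ww^l)+\frac{2\eta}{\lambda}h_l^2\le C\Big(\frac1\rho+\frac1p+c_0\Big)G_l\le\frac12G_l\qquad\text{whenever }\ww^l\in\mathcal U .
\end{equation}
By Lemma~\ref{lem:energy}, it only remains to prove that $\ww^l\in\mathcal U$ for all $l$.

We first note that, for large $n$ and all $\vv\in\mathcal U$,
\begin{equation}\label{eq:crude}
\ip{\bS(\vv)}{\bT^\star}\le Cp,\qquad f(\vv)\le Cp\log p .
\end{equation}
The first bound follows from~\eqref{eq:lln}, \eqref{eq:negative}, and $|q_{\ww^\star}|_2\le\sqrt3\,p$. The second follows from Jensen's inequality and the convergence of the sample covariance matrix, since $\E[\bm x^\top\sL\vv\,\bm x]\le5p^2/2$.

Put $\Psi=\rho(c_0p+k)+p\log p$. The assumption on $\ww^0$ gives $\ww^0\in\mathcal U$ and $h_0^2\le2c_0p+Ck$. As $\bY^0=\bm0$, the matrix $\bT^1$ has the eigenvectors of $\sL\ww^0$. The $k$ smallest eigenvalues are replaced by zero, and their squares sum to at most $h_0^2$ by (F1). Each other eigenvalue $\ell\ge0$ is replaced by the $\theta>\ell$ with $\theta(\theta-\ell)=1/\rho$, so it moves by at most $\rho^{-1/2}$. Thus $e_0^2\le2h_0^2+p/\rho\le C\Psi/\rho$. With~\eqref{eq:certsize}, this gives $\Phi^0\le C\Psi$.

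Suppose that $\ww^0,\dots,\ww^l\in\mathcal U$. By~\eqref{eq:descent} and~\eqref{eq:half}, we have $\Phi^j\le\Phi^0$ and $G_j\le2\Phi^0$ for $1\le j\le l$. Therefore, with constants independent of $l$,
\[
e_l^2\le C\Psi/\rho,\qquad \norm{\yy^l}^2\le C\rho\Psi .
\]
We claim that also $\norm{\bY^l}^2\le C\rho\Psi$. This is clear for $l=0$. For $l\ge1$, inequality~\eqref{eq:step2} with $\vv=\ww^\star$ and the bound~\eqref{eq:crude} give
\[
\ip{\bY^l}{\bH^l}\ge-\ip{\bS(\ww^l)+\eta\bP^{l-1}}{\bT^\star}-\norm{\yy^l}\norm{\bm s^l}\ge-C\Psi .
\]
Moreover, $\norm{\bY^l+\rho\bH^l}\le\sqrt{2\rho\Phi^{l-1}}+\norm{\bY^\star}$. The claim follows from $\norm{\bY^l}^2\le\norm{\bY^l+\rho\bH^l}^2-2\rho\ip{\bY^l}{\bH^l}$.

These estimates and~\eqref{eq:crude} give $\psi_l(\ww^l)\le C\Psi$. All four terms of $\psi_l$ are nonnegative, and the last one equals $\norm{\yy^{l+1}}^2/(2\rho)$ at $\ww^{l+1}$. As $\psi_l(\ww^{l+1})\le\psi_l(\ww^l)$, we get $\norm{\yy^{l+1}}^2\le C\rho\Psi$. Finally,
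\[
\norm{\bm s^{l+1}}^2=\frac{\norm{\yy^{l+1}-\yy^l}^2}{\rho^2}\le\frac{C\Psi}{\rho}\le Cp\Big(c_0+\frac1m+\frac1{C_0}\Big)\le\frac p{16}.
\]
So $\ww^{l+1}\in\mathcal U$, and the theorem follows by induction. \qed

\begin{thebibliography}{99}

\bibitem[Ames(2014)]{ames2014}
B.~P.~W. Ames. Guaranteed clustering and biclustering via semidefinite programming. \emph{Mathematical Programming}, 147, 2014.

\bibitem[Barber and Sidky(2020)]{barber2020}
R.~F. Barber and E.~Y. Sidky. Convergence for nonconvex ADMM, with applications to CT imaging. arXiv:2006.07278, 2020.

\bibitem[Boyd et~al.(2011)]{boyd2011}
S.~Boyd, N.~Parikh, E.~Chu, B.~Peleato, and J.~Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. \emph{Foundations and Trends in Machine Learning}, 3(1), 2011.

\bibitem[Cardoso et~al.(2020)]{cardoso2020}
J.~V. de~M. Cardoso, J.~Ying, and D.~P. Palomar. Algorithms for learning graphs in financial markets. arXiv:2012.15410, 2020.

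\bibitem[Cardoso et~al.(2021)]{cardoso2021}
J.~V. de~M. Cardoso, J.~Ying, and D.~P. Palomar. Graphical models in heavy-tailed markets. In \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem[Grussler and Giselsson(2017)]{grussler2017}
C.~Grussler and P.~Giselsson. Local convergence of proximal splitting methods for rank constrained problems. arXiv:1710.04248, 2017.

\bibitem[Horn and Johnson(2013)]{horn2013}
R.~A. Horn and C.~R. Johnson. \emph{Matrix Analysis}. Cambridge University Press, second edition, 2013.

\bibitem[Janson(1997)]{janson1997}
S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem[Javaheri et~al.(2025)]{javaheri2025}
A.~Javaheri, J.~Ying, D.~P. Palomar, and F.~Marvasti. Time-varying graph learning for data with heavy-tailed distribution. arXiv:2501.00606, 2025.

\bibitem[Jennrich(1969)]{jennrich1969}
R.~I. Jennrich. Asymptotic properties of non-linear least squares estimators. \emph{Annals of Mathematical Statistics}, 40(2), 1969.

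\bibitem[Kumar et~al.(2020)]{kumar2020}
S.~Kumar, J.~Ying, J.~V. de~M. Cardoso, and D.~P. Palomar. A unified framework for structured graph learning via spectral constraints. \emph{Journal of Machine Learning Research}, 21, 2020.

\bibitem[Li and Pong(2015)]{li2015}
G.~Li and T.~K. Pong. Global convergence of splitting methods for nonconvex composite optimization. \emph{SIAM Journal on Optimization}, 25(4), 2015.

\bibitem[Lin et~al.(2026)]{lin2026}
H.~Lin, J.~Yang, S.~Chen, and S.~Ma. Fixed-parameter ADMM for nonconvex nonsmooth optimization. arXiv:2612.33172, 2026.

\bibitem[Ling and Strohmer(2018)]{ling2018}
S.~Ling and T.~Strohmer. Certifying global optimality of graph cuts via semidefinite relaxation: A performance guarantee for spectral clustering. arXiv:1806.11429, 2018.

\bibitem[Liu et~al.(2012)]{liu2012}
H.~Liu, F.~Han, M.~Yuan, J.~Lafferty, and L.~Wasserman. High-dimensional semiparametric Gaussian copula graphical models. \emph{Annals of Statistics}, 40(4), 2012.

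\bibitem[Nie et~al.(2016)]{nie2016}
F.~Nie, X.~Wang, M.~I. Jordan, and H.~Huang. The constrained Laplacian rank algorithm for graph-based clustering. In \emph{AAAI Conference on Artificial Intelligence}, 2016.

\bibitem[Wang et~al.(2019)]{wang2019}
Y.~Wang, W.~Yin, and J.~Zeng. Global convergence of ADMM in nonconvex nonsmooth optimization. \emph{Journal of Scientific Computing}, 78, 2019.

\end{thebibliography}

\end{document}
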